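# Convergence theorems and counterexamples for projection methods under the Solodov–Svaiter condition in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Reich, Thong, Dong, Li and Dung gave a weakly convergent and a strongly convergent algorithm for variational inequalities in Hilbert spaces. Their operators are pseudomonotone and uniformly continuous, and have a sequentially weakly lower semicontinuous norm. We ask whether pseudomonotonicity can be relaxed to the Solodov–Svaiter condition, which suffices in finite dimensions, if the other hypotheses are kept. For the strongly convergent algorithm, this is possible if and only if the feasible set has a property of Kadec type. The same property is sufficient for the weakly convergent algorithm. We also construct a cone and a bounded linear operator satisfying the Solodov–Svaiter condition on it such that, from a suitable starting point, the latter algorithm, the Solodov–Svaiter method and the extragradient method all converge weakly to points which are not solutions.

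**Keywords** Counterexample · Kadec property · Minty condition · Projection-type method · Variational inequality · Viscosity method

**Mathematics Subject Classification** 46B20 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $F:C\to H$. The variational inequality problem asks for $p\in C$ with

$$\langle Fp,x-p\rangle\ge0\quad\forall x\in C.\tag{1}$$

Its solution set is denoted by $Sol(C,F)$.

Korpelevich's extragradient method [4] iterates the map $T_Kx=P_C(x-\lambda Fy)$, where $y=P_C(x-\lambda Fx)$ and $P_C$ is the metric projection. It was designed for monotone Lipschitz operators. Solodov and Svaiter [10] showed that in $\mathbb R^m$ much less is needed: $F$ should be continuous, a solution should exist, and

$$\langle Fx,x-p\rangle\ge0\quad\forall x\in C,\ \forall p\in Sol(C,F).\tag{2}$$

Their step $T_S$ computes $r=x-P_C(x-Fx)$ and finds the largest $\tau\in\{1,l,l^2,\dots\}$ for which $y=x-\tau r$ satisfies $\langle Fy,r\rangle\ge\mu\|r\|^2$, where $l,\mu\in(0,1)$. It then projects $x$ onto $\{q\in C:\langle Fy,q-y\rangle\le0\}$. Ye and He [12], also in $\mathbb R^m$, need the inequality in (2) at only one solution, but retain all earlier cuts.

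Vuong and Shehu [11] carried the method of [10] to Hilbert spaces by adding an anchor. They assumed $F$ to be pseudomonotone, which is stronger than (2), as well as uniformly continuous and sequentially weakly continuous. Reich, Thong, Dong, Li and Dung [8] relaxed the last assumption to sequential weak lower semicontinuity of $\|F\|$. They use the following step.

**The step $T$.** Fix $\mu>0$, $l\in(0,1)$ and $\lambda\in(0,1/\mu)$. For $x\in C$, put $r=r(x)=x-P_C(x-\lambda Fx)$. Let $\tau$ be the largest number in $\{1,l,l^2,\dots\}$ for which $y=x-\tau r$ satisfies

$$\langle Fx-Fy,r\rangle\le\frac\mu2\|r\|^2.\tag{3}$$

Then $Tx$ is the projection of $x$ onto $\{q\in C:h(q)\le0\}$, where

$$h(q)=\langle Fy,q-x\rangle+\frac{\tau}{2\lambda}\|r\|^2.\tag{4}$$

**Algorithm A.** Choose $x_1\in C$ and set $x_{n+1}=Tx_n$.

**Algorithm B.** Choose $x_1\in C$, a strict contraction $f:C\to C$, and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Set $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n$.

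These are Algorithms 3 and 4 of [8] without the stopping test (see Remark 3.1). The printed Algorithm 4 omits the $\lambda$ in (4), and we follow the form used in its convergence proof.

Can the theorems of [8] be given the generality of [10], with (2) in place of pseudomonotonicity? We show that the answer depends on the boundary of $C$.

- If $C$ has the property (K) defined below, both theorems remain true under (2) (Theorem 3.1). This covers the whole space, balls and boundedly compact sets.
- If $C$ lacks (K), then for every choice of $\lambda,\mu,l$ and $\{\alpha_n\}$, Algorithm B fails for a suitable anchor and a Lipschitz operator satisfying all the relaxed hypotheses (Theorem 3.2). This covers half-spaces in infinite dimensions and the positive cones of $\ell^2$ and $L^2(0,1)$.
- On general sets, stronger continuity assumptions do not help. On a certain cone, $T$, $T_S$ and $T_K$ can all fail for a bounded linear operator, with or without an anchor (Theorem 3.3).

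The closest positive results we know are those of Liu and Yang [5]. They prove weak convergence in Hilbert spaces under quasimonotonicity, or under an additional hypothesis on $\langle Fx,x\rangle$ along weakly convergent sequences. On the negative side, Hundal [3] (see also [6]) found a cone along which projection iterates converge weakly but not strongly. Section 3.3 uses this idea, but in his example the weak limit is still a solution. Brito, Lara and Yuan [1] give a divergent proximal sequence in the plane, where the inequality in (2) holds at just one of many zeros. In our counterexamples the solution is unique and (2) holds in full.

Section 2 collects the tools. The three theorems are proved in Section 3, and Section 4 applies them to common feasible sets.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence, $s_+=\max\{s,0\}$, and $\hat x=x/\|x\|$ for $x\ne0$. Recall that $x\in Sol(C,F)$ if and only if $r(x)=0$. The distance to the empty set is $+\infty$.

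**Definition 2.1** The set $C$ has *property (K)* if, whenever $p\in C$, $\{x_n\}\subset C$, $x_n\rightharpoonup z\ne p$ and

$$\operatorname{dist}\Big(\frac{x_n+p}2,\ H\setminus C\Big)\to0,\tag{5}$$

we have $\|x_n-z\|\to0$.

This combines features of the Kadec–Klee property and of weak local uniform rotundity; see [2] for these notions.

**Lemma 2.1** *Let $p,x_n\in C$. Then (5) holds if and only if there are unit vectors $\nu_n$ and positive numbers $\delta_n\to0$ such that $\langle\nu_n,y-q\rangle\le\delta_n$ for all $y\in C$ and $q\in[p,x_n]$.*

*Proof* Put $c_n=(x_n+p)/2$. Given (5), choose $a_n\notin C$ with $\|a_n-c_n\|\to0$, and unit vectors $\nu_n$ with $\langle\nu_n,y\rangle\le\langle\nu_n,a_n\rangle$ on $C$. The affine function $q\mapsto\langle\nu_n,a_n-q\rangle$ is nonnegative on $[p,x_n]$ and at most $\|a_n-c_n\|$ at the midpoint. Hence $\delta_n=2\|a_n-c_n\|$ works. Conversely, $c_n+2\delta_n\nu_n\notin C$. □

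The estimates in the next two lemmas are essentially those of [8]. They need no monotonicity.

**Lemma 2.2** *Let $F$ be continuous and put $\vartheta=(1-\lambda\mu)/(2\lambda)>0$. Then $T$ is well defined, and for $x,q\in C$,*

$$\lambda\langle Fx,x-q\rangle\le\langle r,\lambda Fx+x-q\rangle-\|r\|^2,\tag{6}$$

$$h(q)\le\langle Fy,q-y\rangle-\vartheta\tau\|r\|^2,\tag{7}$$

$$\|Tx-x\|\le\|r\|,\qquad\langle Fy,x-Tx\rangle\ge\frac{\tau}{2\lambda}\|r\|^2,\tag{8}$$

$$h(q)\le0\ \Longrightarrow\ \|Tx-q\|^2\le\|x-q\|^2-\|Tx-x\|^2.\tag{9}$$

*If $F$ is $L$-Lipschitz, then $\tau\ge\tau_0:=\min\{1,l\mu/(2L)\}$ and $r(\cdot)$ is $(2+\lambda L)$-Lipschitz.*

*Proof* The search (3) terminates by continuity. Inequality (6) is a rearrangement of the projection inequality $\langle r-\lambda Fx,q-x+r\rangle\le0$. For $q=x$ it gives $\lambda\langle Fx,r\rangle\ge\|r\|^2$. By (3), $\langle Fy,r\rangle\ge(1/\lambda-\mu/2)\|r\|^2$, and (7) follows. In particular $h(y)\le0$, so $Tx$ exists and $\|Tx-x\|\le\|y-x\|\le\|r\|$. The second part of (8) says that $h(Tx)\le0$, and (9) is a property of projections. In the Lipschitz case every $\tau\le\mu/(2L)$ passes (3), and the last assertion holds because $P_C$ is nonexpansive. □

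**Lemma 2.3** *Let $F$ be uniformly continuous on bounded subsets of $C$. If $\{x_n\}\subset C$ is bounded and $Tx_n-x_n\to0$, then $r(x_n)\to0$.*

*Proof* Since $C$ is convex, $F$ is bounded on bounded sets. If $\|r(x_n)\|\ge\varepsilon>0$ along a subsequence, then $\tau_n\to0$ along it, by (8). The last rejected trial gives $\|Fx_n-F(x_n-\tau_nr(x_n)/l)\|>\mu\varepsilon/2$, contradicting uniform continuity. □

**Lemma 2.4** ([7]) *Let $S\subset H$ be nonempty. If $\lim\|x_n-p\|$ exists for all $p\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Lemma 2.5** ([9]) *Let $a_n\ge0$, $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nb_n$. Suppose that $\limsup b_{n_k}\le0$ for every subsequence with $\liminf(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3 Main results

We work with the following hypotheses.

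**Condition 3.1** *$F$ is uniformly continuous on bounded subsets of $C$.*

**Condition 3.2** *If $\{x_n\}\subset C$ and $x_n\rightharpoonup z$, then $\|Fz\|\le\liminf\|Fx_n\|$.*

**Condition 3.3** *$Sol(C,F)\ne\emptyset$ and (2) holds.*

All three follow from the assumptions of [8]. By continuity, any $p\in C$ satisfying the inequality in (2) solves (1). Thus Conditions 3.1 and 3.3 make $Sol(C,F)$ closed and convex.

### 3.1 Weak and strong convergence

The next lemma replaces Lemma 3.4 of [8].

**Lemma 3.1** *Assume that $C$ has property (K) and that Conditions 3.1–3.3 hold. If $\{x_n\}\subset C$, $x_n\rightharpoonup z$ and $r(x_n)\to0$, then $z\in Sol(C,F)$.*

*Proof* Fix a solution $p$. We may assume that $z\ne p$ and $Fz\ne0$. Put $z_n=x_n-r(x_n)$ and $g_n=r(x_n)-\lambda Fx_n$. Then $\langle g_n,y-z_n\rangle\le0$ on $C$, and $\liminf\|g_n\|>0$ by Condition 3.2. By (2),

$$0\le\langle g_n,z_n-p\rangle=-\lambda\langle Fx_n,x_n-p\rangle+o(1)\le o(1).$$

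For $y\in C$ and $q\in[p,z_n]$ we therefore have $\langle\hat g_n,y-q\rangle\le\langle\hat g_n,z_n-p\rangle\to0$. Lemma 2.1 and (K) give $z_n\to z$. Hence $x_n\to z$ and $r(z)=0$. □

**Theorem 3.1** *Assume that $C$ has property (K) and that Conditions 3.1–3.3 hold. Then Algorithm A converges weakly to a solution, and Algorithm B converges strongly to the point $p=P_{Sol(C,F)}f(p)$.*

*Proof* By (2) and (7), the inequality in (9) holds for every solution $q$. For Algorithm A, it follows that $\|x_n-q\|$ is nonincreasing and $Tx_n-x_n\to0$. Lemmas 2.3, 3.1 and 2.4 give weak convergence.

For Algorithm B, let $\beta<1$ be the contraction constant and put $a_n=\|x_n-p\|^2$. The sequence is bounded, because $\|x_{n+1}-p\|\le\max\{\|x_n-p\|,\|f(p)-p\|/(1-\beta)\}$. Convexity of $\|\cdot\|^2$ and the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ yield

$$a_{n+1}\le a_n-\|Tx_n-x_n\|^2+\alpha_n\|f(x_n)-p\|^2,$$

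$$a_{n+1}\le(1-(1-\beta)\alpha_n)a_n+2\alpha_n\langle f(p)-p,x_{n+1}-p\rangle.$$

Suppose $\liminf(a_{n_k+1}-a_{n_k})\ge0$. The first inequality gives $Tx_{n_k}-x_{n_k}\to0$, and so $x_{n_k+1}-x_{n_k}\to0$. By Lemmas 2.3 and 3.1, all weak cluster points of $\{x_{n_k+1}\}$ are solutions. Hence $\limsup\langle f(p)-p,x_{n_k+1}-p\rangle\le0$, and Lemma 2.5 applies. □

### 3.2 Necessity of property (K)

Throughout this subsection $C$ lacks (K), and $\lambda,\mu,l,\{\alpha_n\}$ are arbitrary but fixed. The failure of (K) provides infinitely many segments which issue from one point and lie ever closer to the boundary. We build an operator which is almost normal to $C$ along them. Its norm does not tend to zero there, but its residual does, so the anchor can pull the iterates outwards along one segment after another.

Translate so that the point $p$ violating Definition 2.1 is $0$. There are $z_m\in C$ satisfying (5) with $z_m\rightharpoonup u\ne0$ and, along a subsequence, $\|z_m\|\to b>R:=\|u\|$. Put $e_m=\hat z_m$ and $\omega=R/b<1$. Then $e_m\rightharpoonup u/b$ and $\lim_m\lim_k\langle e_m,e_k\rangle=\omega^2<\omega$. Passing to a further subsequence, assume that $\|z_m\|\ge R$, $\langle u,e_m\rangle>0$, and $\langle e_m,e_k\rangle\le\omega$ for $m\ne k$. With $\gamma=\frac15\sqrt{2(1-\omega)}<\frac12$,

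$$\|e_m-e_k\|\ge5\gamma\quad(m\ne k),\qquad\lim_m\|\hat x-e_m\|\ge5\gamma\quad(x\ne0).\tag{10}$$

Let $E_m=[0,Re_m]\subset C$. Lemma 2.1 gives unit vectors $\nu_m$ and positive $\delta_m\to0$ with

$$\langle\nu_m,y-q\rangle\le\delta_m\quad\forall y\in C,\ q\in E_m.\tag{11}$$

Put $s_m(x)=\langle x,e_m\rangle_+$ and $d_m(x)=\|x-s_m(x)e_m\|$. Thus $d_m$ is the distance to the ray through $e_m$, and it equals the distance to $E_m$ when $\|x\|\le R$. Since $1-\cos\phi\le\sin^2\phi$ for acute angles $\phi$,

$$d_m(x)<\|x\|\ \Longrightarrow\ \|\hat x-e_m\|\le\sqrt2\,d_m(x)/\|x\|.\tag{12}$$

Define $A_0x=x$ and

$$A_mx=x-(s_m(x)-\delta_m)_+(e_m+\nu_m),\qquad m\ge1.$$

These maps are $3$-Lipschitz and vanish at $0$.

**Lemma 3.2** *Let $x\in C$, $m\ge1$ and $q\in E_m$. Then*

i) $\langle A_mx,x\rangle\ge d_m(x)^2+\min\{s_m(x),\delta_m\}^2\ge\min\{\|x\|,\delta_m\}^2$;

ii) $\langle A_mx,x-q\rangle\ge-(2\|x\|+R)\delta_m$;

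iii) *every convex combination $g$ of $A_0x,A_1x,\dots$ satisfies $c\|x\|\le\|g\|\le3\|x\|$, where $c=\gamma^2/60$.*

*Proof* Write $s=s_m(x)$ and $t=(s-\delta_m)_+$. By (11), $\langle A_mx,x\rangle\ge\|x\|^2-t(s+\delta_m)$. Since $\|x\|^2=d_m(x)^2+s^2$, this gives i).

For ii), write

$$A_mx=(x-se_m)+\min\{s,\delta_m\}e_m-t\nu_m.\tag{13}$$

The inner products of the three terms with $x-q$ are at least $0$, $-\delta_m(\|x\|+R)$ and $-\delta_m\|x\|$, respectively.

The upper bound in iii) is clear. If $t>0$, then $\langle A_mx,e_m-\nu_m\rangle=s-\langle x,\nu_m\rangle\ge t$. So always $t\le2\|A_mx\|$, and $\|x\|\le\|A_mx\|+2t\le5\|A_mx\|$. By (10) and (12), at most one index $m\ge1$ has $d_m(x)<\gamma\|x\|$. Let $\theta$ be the total weight in $g$ of all other indices, including $0$. By i), $\langle g,x\rangle\ge\theta\gamma^2\|x\|^2$, which suffices if $\theta\ge1/60$. Otherwise the exceptional $m$ exists, and $\|g\|\ge\|A_mx\|-6\theta\|x\|\ge\|x\|/10$. □

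We now patch these maps together. Let $\varphi(t)=\min\{1,(2-t)_+\}$. Given indices $m_1<m_2<\cdots$ and radii with $0<\rho_{j+1}<\rho_j/2$, put $\chi_j(0)=1$ and

$$\chi_j(x)=\max\big\{\varphi(\|x\|/\rho_j),\ \varphi(\|\hat x-e_{m_j}\|/\gamma)\big\}\qquad(x\ne0).$$

By (12),

$$\chi_j(x)=1\quad\text{whenever}\quad d_{m_j}(x)\le\gamma\rho_j/2.\tag{14}$$

Set $G_0=A_0$ and $G_j=(1-\chi_j)G_{j-1}+\chi_jA_{m_j}$. On $C$, define $F_j0=0$ and

$$F_jx=\frac{\|x\|}{\|G_jx\|}\,G_jx\qquad(x\ne0).$$

By Lemma 3.2, the scalar factor lies in $[1/3,1/c]$, and $\langle F_jx,x\rangle>0$ for $x\ne0$.

**Lemma 3.3** *The maps $F_j$ are $L$-Lipschitz, with $L$ depending only on $\gamma$.*

*Proof* The shells $\{\rho_i\le\|x\|\le2\rho_i\}$ are pairwise disjoint. By (10), so are the cones $\{x\ne0:\|\hat x-e_{m_i}\|\le2\gamma\}$. Hence near any $x\ne0$, at most two of $\chi_1,\dots,\chi_j$ are nonconstant. Writing lip for the pointwise Lipschitz constant at $x$, we have $\operatorname{lip}\chi_i\le1/(\gamma\|x\|)$ and

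$$\operatorname{lip}G_i\le\max\{\operatorname{lip}G_{i-1},3\}+6\|x\|\operatorname{lip}\chi_i.$$

Thus $\operatorname{lip}G_j\le L_0:=3+12/\gamma$. The map $G_j$ is locally Lipschitz away from $0$ and continuous at $0$, so it is $L_0$-Lipschitz. Finally, $\|\hat v-\hat w\|\le2\|v-w\|/\|v\|$, so $L=1+2L_0/c$ works. □

**Lemma 3.4** *Fix $m_1,\dots,m_{j-1}$ and $\rho_1,\dots,\rho_j$. Let $F^m$ be the operator $F_j$ obtained with $m_j=m$, and let $\{x_n^m\}_n$ be generated by Algorithm B for $F^m$, with $x_1=u$ and $f\equiv u$. Put $u_m=\langle u,e_m\rangle e_m\in E_m$. For every $\varepsilon>0$ and every $N$, there are $m,n>N$ with $\|x_n^m-u_m\|<\varepsilon$.*

*Proof* By (7), we may use (9) with $q=0$. Hence all iterates have norm at most $R$. At these points $\|r\|\le\lambda R$ and $\|F^my\|=\|y\|\le(1+\lambda)R$. By Lemmas 2.2 and 3.3,

$$\|Tx_n^m-x_n^m\|\ge c_1\|r(x_n^m)\|^2,\tag{15}$$

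with $c_1>0$ independent of $m$ and $n$. Pass to a diagonal subsequence of indices $m$ along which, for every $n$, the limits

$$R_n=\lim_m\|r(x_n^m)\|,\qquad D_n=\lim_md_m(x_n^m),\qquad a_n=\lim_m\|x_n^m-u_m\|^2$$

exist. It suffices to prove that $a_n\to0$.

**Claim 1.** *For every $\sigma>0$ there is $\eta(\sigma)>0$ such that $D_n\ge\sigma$ implies $R_n\ge\eta(\sigma)$. Moreover, $\liminf D_n=0$.*

Let $x\in C$, $\|x\|\le R$ and $d_m(x)\ge\sigma/2$. Lemma 3.2 i) gives

$$\langle F^mx,x\rangle\ge\tfrac13\min\{\sigma/2,\delta_{m_1},\dots,\delta_{m_{j-1}}\}^2,$$

whereas (6) gives $\lambda\langle F^mx,x\rangle\le(1+\lambda)R\|r(x)\|$. This proves the first assertion. Next, by (9) and (15),

$$\|x_{n+1}^m\|^2\le\|x_n^m\|^2-c_1^2\|r(x_n^m)\|^4+\alpha_nR^2.$$

Summation gives $\sum_{n\le k}R_n^4=o(k)$. Hence $\liminf R_n=0$, and therefore $\liminf D_n=0$.

**Claim 2.** *Choose $\sigma_0>0$ with $(3+\lambda L)\sigma_0<\gamma\rho_j/2$. If $D_n\le\sigma_0$, then as $m\to\infty$, uniformly in $q\in E_m$,*

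$$\|Tx_n^m-q\|^2\le\|x_n^m-q\|^2-c_1^2R_n^4+o(1).\tag{16}$$

If $R_n=0$, this follows from (8), so let $R_n>0$. For $q\in E_m$ the first term in (13) vanishes, and $q-r(q)\in C$. By (6) and (11),

$$\|r(q)\|^2\le\lambda\langle F^mq,r(q)\rangle=O(\delta_m).$$

Consequently $\|r(x_n^m)\|\le(2+\lambda L)d_m(x_n^m)+o(1)$. For large $m$, the point $y$ accepted at $x_n^m$ thus satisfies $d_m(y)\le\gamma\rho_j/2$. By (14), $F^my$ is a bounded positive multiple of $A_my$. Lemma 3.2 ii) and (7) now give

$$h(q)\le O(\delta_m)-\vartheta\tau_0\|r(x_n^m)\|^2<0\quad\forall q\in E_m$$

for large $m$. So (9) and (15) imply (16).

**Claim 3.** *$D_n\to0$.*

Apply (16) to the point of $E_m$ nearest to $x_n^m$, and use the convexity of $d_m$. If $D_n\le\sigma_0$, we obtain

$$D_{n+1}\le(D_n^2-c_1^2R_n^4)^{1/2}+\alpha_nR.$$

Fix $\sigma\in(0,\sigma_0]$ and suppose $D_n\le\sigma$. Either $D_n\le\sigma/2$ or $R_n\ge\eta(\sigma/2)$. In both cases the square root is smaller than $\sigma$ by an amount independent of $n$. So for large $n$, $D_n\le\sigma$ implies $D_{n+1}\le\sigma$. Together with Claim 1, this proves Claim 3.

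Finally, $u-u_m\perp e_m$, so $\langle u-u_m,x-u_m\rangle\le R\,d_m(x)$ for all $x$. Hence

$$\|x_{n+1}^m-u_m\|^2\le(1-\alpha_n)\|Tx_n^m-u_m\|^2+2\alpha_nR\,d_m(x_{n+1}^m).$$

By (16), $a_{n+1}\le(1-\alpha_n)a_n+2\alpha_nRD_{n+1}$ for large $n$. Lemma 2.5 gives $a_n\to0$. □

**Theorem 3.2** *Suppose that $C$ lacks property (K). There are points $p\ne u$ in $C$ such that, for all admissible $\lambda,\mu,l$ and $\{\alpha_n\}$, some Lipschitz operator $F:C\to H$ has the following properties.*

i) *$\|Fx\|=\|x-p\|$ on $C$, and $\langle Fx,x-p\rangle>0$ for $x\ne p$. In particular, $Sol(C,F)=\{p\}$ and Conditions 3.1–3.3 hold.*

ii) *Algorithm B with $x_1=u$ and $f\equiv u$ has a weak cluster point which is not a solution.*

*Proof* We keep the notation above and choose $\rho_j$, $m_j$ and times $n_j$ inductively, starting from $n_0=1$. Let $Y_{j-1}$ be the finite set of nonzero points at which $F_{j-1}$ is evaluated in computing the first $n_{j-1}$ iterates, including rejected trial points.

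Choose an admissible $\rho_j$ with $2\rho_j\le\|y\|$ for all $y\in Y_{j-1}$. By (10), $\chi_j$ vanishes on $Y_{j-1}$ whenever $m_j$ is large enough. Then $F_j$ and $F_{j-1}$ produce the same first $n_{j-1}$ iterates. By Lemma 3.4, we can choose such an $m_j$, and $n_j>n_{j-1}$, so that the iterates for $F_j$ satisfy

$$\|x_{n_j}-u_{m_j}\|<1/j.\tag{17}$$

Note that $Y_{j-1}\subset Y_j$.

For each $x\ne0$, only finitely many $\chi_j(x)$ are nonzero. Hence $F_jx$ is eventually constant, and we call its final value $Fx$. Put $F0=0$. Then $F$ is $L$-Lipschitz and satisfies i). It agrees with $F_j$ on $Y_j\cup\{0\}$, so its iterates satisfy (17) for every $j$. Therefore $x_{n_j}\rightharpoonup\omega^2u\ne0$. □

**Corollary 3.1** *Fix admissible $\lambda,\mu,l$ and $\{\alpha_n\}$. Algorithm B converges strongly to a solution for all $x_1$, all $f$ and all $F$ satisfying Conditions 3.1–3.3 if and only if $C$ has property (K). The equivalence persists if only Lipschitz operators are considered, or if only weak convergence is required.*

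*Remark 3.1* In [8] the algorithm stops when an iterate is a solution. In our construction, at most one value of $\alpha_n$ can give $x_{n+1}=0$, because $u\ne0$. Replace $\alpha_n$ by $\alpha_n/2$ whenever this would happen. The proof is unchanged, provided the diagonal subsequence in Lemma 3.4 also stabilizes this choice for each $n$. Thus (K) is necessary for the version with a stopping test as well, if it is to work for all admissible $\{\alpha_n\}$.

### 3.3 A linear counterexample

The operator in Theorem 3.2 need not be weakly continuous. We now show that even bounded linear operators can fail. Let $H=\mathbb R\times\ell^2$ and

$$D=\{w\in\ell^2:w_1\ge w_2\ge\cdots\ge0\},\qquad C=\{(t,w):w\in D,\ \|w\|\le t\}.$$

Put $u=(1,(1,0,0,\dots))\in C$. For $0<\kappa\le1/40$ and $0<\varepsilon\le\kappa/16$, define

$$g=\varepsilon\big(\tfrac12,-\tfrac14,-\tfrac18,\dots\big),\qquad B(t,w)=(t-\langle g,w\rangle,\ tg-w),\qquad F=\frac\kappa\lambda B.$$

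Then $\|g\|\le\varepsilon$, $\|B\|\le2$, and $\langle Bx,x\rangle=t^2-\|w\|^2$ for $x=(t,w)$. In particular $\lambda\|F\|<1$, as Korpelevich's method requires. Summation by parts gives

$$\langle g,w\rangle=\varepsilon\sum_j2^{-j}(w_j-w_{j+1})>0\quad\forall w\in D\setminus\{0\}.\tag{18}$$

**Lemma 3.5** *Let $b^n\in D$ be unit vectors with $b^n\rightharpoonup b$. If $\liminf\langle B(1,b^n),\xi_n\rangle\ge0$ for every bounded sequence $\{\xi_n\}\subset C$, then $b=0$. Consequently, $Sol(C,F)=\{0\}$ and Conditions 3.1–3.3 hold.*

*Proof* For $k\in D$ and $s>0$, take $\xi_n=(\|b^n+sk\|,b^n+sk)$. Since $\|b^n+sk\|\le1+s\langle b^n,k\rangle+s^2\|k\|^2/2$,

$$\langle B(1,b^n),\xi_n\rangle\le s\big(\langle g,k\rangle-\langle g,b^n\rangle\langle b^n,k\rangle\big)+s^2\|k\|^2/2.$$

Letting $n\to\infty$ and then $s\to0$, we get $\langle g,k\rangle\ge\langle g,b\rangle\langle b,k\rangle$. If $k$ consists of $j$ ones followed by zeros, this yields $\varepsilon2^{-j}\ge\langle g,b\rangle b_1$. As $j$ is arbitrary, (18) forces $b=0$.

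A nonzero solution $x$ would satisfy $\langle Bx,x\rangle=0$ and $\langle Bx,\xi\rangle\ge0$ on $C$. It would thus be a positive multiple of $(1,b)$ with $\|b\|=1$, which we have just excluded. The remaining assertions are immediate. □

For $x=t(1,a)\in C\setminus\{0\}$, put

$$\Phi(x)=\frac{1-\|a\|^2}2+\langle g,a\rangle\in[0,1].$$

Below, $V$ denotes $T$, $T_K$ or, when $\lambda=1$, $T_S$.

**Lemma 3.6** *There is an absolute constant $\kappa_0\in(0,1/40]$ with the following property. Let $\kappa\le\min\{\kappa_0,\lambda\mu/2,1-\lambda\mu\}$, $x=(t,w)\in C$, $r=r(x)$ and $v=Vx$. Then $\|v\|\le\|x\|$ and $\|v-x\|\le2\|r\|$. If, moreover, $x\ne0$ and $\Phi(x)\le\kappa/4$, then $y=x-r=(t_y,w_y)$ satisfies $t_y=\|w_y\|$, and with $\zeta=\|r\|/t$,*

$$\Phi(x)\le2\zeta+\varepsilon,\qquad\log\frac{\|x\|}{\|v\|}\le\zeta^2,\qquad\Phi(x)-\Phi(v)\ge\frac{\zeta^2}{4\kappa}.\tag{19}$$

*Proof* We have $\lambda\langle Fr,r\rangle\le\kappa\|r\|^2$, and hence $\lambda\langle Fy,r\rangle\ge(1-\kappa)\|r\|^2$. So both line searches accept $\tau=1$. We first show that all three maps satisfy the two stated norm bounds, together with

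$$\lambda\langle Fy,x-v\rangle\ge\tfrac12\|r\|^2,\qquad\langle Fy,y\rangle=0\ \Longrightarrow\ \langle x-v,y\rangle\le0.\tag{20}$$

For $T$ and $T_S$, the set onto which we project contains $0$ and $y$, which gives the norm bounds. Its defining inequality gives the first part of (20). If $\langle Fy,y\rangle=0$, the set also contains $v+y$, which gives the second part.

For $T_K$, we have $\|v-y\|\le2\kappa\|r\|$. Testing the projection defining $v$ at $x$ gives $\lambda\langle Fy,x-v\rangle\ge\|x-v\|^2\ge\|r\|^2/2$. Testing it at $v+y$ gives the second part of (20). Furthermore, the projection defining $y$ shows that

$$\lambda\langle Fy,v\rangle\ge\lambda\langle Fy,v-y\rangle\ge\langle r-\kappa Br,v-y\rangle\ge-3\kappa\|r\|^2.$$

As $C$ is a cone, $\|x\|^2-\|v\|^2=\|x-v\|^2+2\lambda\langle Fy,v\rangle\ge0$.

Now let $\Phi(x)\le\kappa/4$. By homogeneity we may take $x=(1,a)$. Then $\|a\|\ge1-\kappa/2$ and $\zeta=\|r\|\le3\kappa$. The point $x-\kappa Bx=(t',w')$ has

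$$t'<1,\qquad\|P_Dw'\|\ge(1+\kappa)\|a\|-\kappa\varepsilon\ge1.$$

If $\|w_y\|<t_y$, then $y$ would be a local, hence global, nearest point to $(t',w')$ in $\mathbb R\times D$. But that nearest point is $(t',P_Dw')\notin C$. Therefore $y=t_y(1,b)$ with $\|b\|=1$, and $\langle By,y\rangle=0$.

It follows that $1-\|a\|\le|1-t_y|+\|w_y-a\|\le2\zeta$, which proves the first inequality in (19). By (20),

$$\|x\|^2-\|v\|^2=\|r\|^2-\|v-y\|^2+2\langle x-v,y\rangle\le\zeta^2.$$

Since $\|x\|\ge1$ and $\zeta^2\le1/2$, the second inequality follows.

For the third, direct expansion shows that every $\xi=t_\xi(1,a_\xi)\in C\setminus\{0\}$ satisfies

$$\Phi(\xi)=\Phi(y)+\frac{\langle By,\xi\rangle}{t_yt_\xi}-\frac12\|a_\xi-b\|^2.$$

Apply this to $x$ and $v$, and note that $\langle By,x\rangle=\langle By,r\rangle$. We obtain

$$\Phi(x)-\Phi(v)\ge\frac{\langle By,x-v\rangle}{t_yt_v}+\frac{\langle By,r\rangle}{t_y}\Big(1-\frac1{t_v}\Big)-\frac12\|a-b\|^2.$$

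The quantities $|t_y-1|$, $|t_v-1|$ and $\|a-b\|$ are $O(\zeta)$, with absolute constants. By (20) and $\zeta\le3\kappa$, the right-hand side is at least $\zeta^2/(2\kappa)-M\zeta^2$ for an absolute constant $M>0$. Take $\kappa_0\le1/(4M)$. □

**Theorem 3.3** *Fix $\kappa$ as in Lemma 3.6, and let $\alpha_n\in[0,1)$ with $\alpha_n\to0$. For all sufficiently small $\varepsilon>0$, the sequence*

$$x_1=u,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Vx_n$$

*has first coordinates $t_n\ge1/11$. Hence its closed convex hull contains no solution. If $\alpha_n\equiv0$, then $x_n\rightharpoonup(t_\infty,0)\notin Sol(C,F)$ for some $t_\infty\ge1/11$.*

*Proof* Put $\Lambda(x)=\log\|x\|-\Phi(x)/10$ and

$$\Omega=\{x\in C\setminus\{0\}:\ \|x\|\le\sqrt2,\ \Phi(x)\le\kappa/4,\ \Lambda(x)\ge-2\}.$$

Points of $\Omega$ have $t\ge\|x\|/\sqrt2\ge e^{-2}/\sqrt2>1/11$.

**Claim 1.** *If $x\in\Omega$ and $0\le\alpha\le2^{-18}\kappa$, then $\alpha u+(1-\alpha)Vx\in\Omega$.*

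Let $v=Vx$. The norm bound is preserved, since $\|v\|\le\|x\|$ and $\|u\|=\sqrt2$. As $4\kappa\le1/10$, (19) gives $\Lambda(v)\ge\Lambda(x)$.

At $\xi=t(1,a)\in C\setminus\{0\}$ we have $\nabla\Phi(\xi)=(-\langle g-a,a\rangle,\ g-a)/t$. This vector is orthogonal to $\xi$ and has norm at most $3/\|\xi\|$. Also $\langle\xi,u\rangle\ge\|\xi\|/\sqrt2$. Thus

$$\langle\nabla\Lambda(\xi),u-\xi\rangle\ge\frac{\sqrt2}{5\|\xi\|}-1.$$

The right-hand side is positive whenever $\Lambda(\xi)\le-2$, because then $\|\xi\|<1/4$. Hence $\Lambda\ge-2$ on the whole segment $[v,u]$. On this segment $\|\nabla\Phi\|\le3e^2$, so

$$\Phi(\alpha u+(1-\alpha)v)\le\Phi(v)+64\alpha\le\Phi(v)+2^{-12}\kappa.$$

If $\Phi(x)\le\kappa/8$, then $\Phi(v)\le\kappa/8$. Otherwise (19) gives $\zeta\ge\kappa/32$, and so $\Phi(v)\le\kappa/4-2^{-12}\kappa$. The claim follows in both cases.

**Claim 2.** *For small $\varepsilon$, all iterates lie in $\Omega$.*

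Choose $N$ with $\alpha_n\le2^{-18}\kappa$ for $n\ge N$. For $g=0$ the point $u$ would be a solution, so $\|r(u)\|\le\sqrt2\kappa\varepsilon\le\varepsilon$. Since $r(\cdot)$ is $3$-Lipschitz,

$$\|x_{n+1}-u\|\le\|x_n-u\|+2\|r(x_n)\|\le7\|x_n-u\|+2\varepsilon.$$

Hence $\|x_n-u\|\le7^N\varepsilon$ for $n\le N$. Also $\|x_n\|\le\sqrt2$ and $\Phi(u)=\varepsilon/2$. So $x_1,\dots,x_N\in\Omega$ for small $\varepsilon$, and Claim 1 covers the later iterates.

**Claim 3.** *If $\alpha_n\equiv0$, then $x_n\rightharpoonup(t_\infty,0)$.*

The norms $\|x_n\|$ decrease to a limit $\sqrt2\,t_\infty\ge e^{-2}$. Summing the last inequality in (19) gives $r(x_n)\to0$. By Lemma 3.6, $x_n-r(x_n)=s_n(1,b^n)$ with $\|b^n\|=1$, so $s_n\to t_\infty$. Since $C$ is a cone, $\kappa\langle Bx_n,\xi\rangle\ge\langle r(x_n),\xi\rangle$ for all $\xi\in C$. Lemma 3.5 therefore applies to every weakly convergent subsequence of $\{b^n\}$. Thus $b^n\rightharpoonup0$, which proves the claim. □

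## 4 Illustrations

*Example 1* The whole space and all boundedly compact convex sets have property (K). So does every nonempty set $C=\{x:\|Ax-a\|\le1\}$, where $A:H\to H$ is bounded, linear and injective. Indeed, (5) implies $\|A(x_n+p)/2-a\|\to1$. The parallelogram law then gives $A(x_n-p)\to0$, so $x_n\rightharpoonup z$ forces $z=p$. On all these sets, and in particular on balls, both theorems of [8] hold with (2) in place of pseudomonotonicity.

*Example 2* Property (K) fails if the boundary of $C$ contains a closed convex set $E$ which is not boundedly compact. To see this, take a sequence in $E$ converging weakly but not strongly, and any $p\in E$ other than its limit. In particular, a set with empty interior has (K) if and only if it is boundedly compact. Theorem 3.2 thus applies to the positive cones of $\ell^2$ and $L^2(0,1)$, to the control constraint $\{x\in L^2(0,1):|x|\le1\text{ a.e.}\}$, and to hyperplanes and half-spaces in infinite dimensions.

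*Example 3* If $C$ is a half-space or the positive cone of $\ell^2$, then $P_C$ is sequentially weakly continuous. If $F$ is too, then so is $r(\cdot)$, and the conclusion of Lemma 3.1 is immediate. Both algorithms then converge under Conditions 3.1 and 3.3. On these sets one may therefore relax weak continuity to Condition 3.2, as in [8], or relax pseudomonotonicity to (2). By Example 2, Algorithm B does not allow both relaxations at once in infinite dimensions.

## 5 Conclusions

With the continuity hypotheses of [8] kept, its strong convergence theorem extends to the Solodov–Svaiter condition exactly on the feasible sets with property (K). Its weak convergence theorem extends on these sets too, although we do not claim that (K) is necessary for that. On general sets neither theorem extends, even for bounded linear operators. The same linear example shows that the finite-dimensional theorem of Solodov and Svaiter has no weak convergence analogue in Hilbert space without further assumptions.
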